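# Throughput Limits for Non-Communicating Overlay Sources on an Unknown Priority Underlay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much throughput an overlay can guarantee when the legacy underlay reports nothing about its queues. The routing policy OORP of Rai, Singh and Modiano needs the backlog along each tunnel, and its authors asked for estimates that require minimal underlay support. We consider unit-capacity networks in which each source has several tunnels to its own destination. The sources do not know the routes, exchange no messages, and observe the underlay only through the delivery times of their own packets. Suppose the tunnels overlap only on a set of $M$ links, and each tunnel uses between $1$ and $d$ of these. For $d=M^{o(1)}$, we show that the best fraction of the throughput region that can be guaranteed over all universally stable underlays is $(1+o(1))/(d\ln M)$.

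The impossibility result covers randomized policies with unlimited memory. It holds under nearest-to-source and furthest-to-go forwarding, and we do not claim it for FIFO. A window policy attains the bound under every work-conserving discipline. On the hard networks, OORP with queue-length probes supports Bernoulli arrivals at every rate up to one. For $n$ sources with at most two tunnels each, the best guarantee is exactly $2/(n+1)$, and policies that ignore all feedback approach it.

## I. Introduction

An overlay adds dynamic routing to a legacy network by choosing among tunnels, which are paths fixed by the underlay [2]. When the tunnels do not overlap, a threshold on the packets in flight gives maximum throughput under any work-conserving forwarding [3]. When they overlap, a source must also account for the congestion it causes to others.

For this case Rai, Singh and Modiano [1] proposed the Optimal Overlay Routing Policy (OORP). They assume that the underlay routes are unknown and that the forwarding discipline is universally stable. OORP prices a tunnel by the sum of the queue lengths along it, which legacy devices may be unable to report. In the simulations of [1], replacing this sum by packet delay loses throughput. Better estimates with minimal support from the underlay are left there for future work.

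Related algorithms also get help from the network. The links report their congestion in [4], and the actions or queues of the uncontrollable nodes are observed in [5]. In bipartite queueing systems, agents can reach full throughput without messages if the servers favor the oldest job or the highest bid [6], [7].

The closest lower bounds come from online load balancing, because a fixed priority order acts like an order of arrival [8]. Azar, Naor and Rom [9] showed that online assignment to $M$ servers loses a factor of about $\ln M$. Online routing on visible paths also loses only a logarithmic factor, however long the paths are [10]. Polynomial lower bounds are known for oblivious routing in directed graphs [11], but they concern policies with no feedback.

In this paper we bound every policy that uses only end-to-end feedback and no messages between sources. This includes OORP with any end-to-end estimator. We work with unit capacities and no relay nodes. Let $\alpha(d,M)$ be the best fraction of the throughput region that such a policy can guarantee over universally stable underlays, with $d$ and $M$ as in the abstract. We prove

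$$
d\left(\ln\frac{M}{d^2}-2\right)\;\le\;\frac1{\alpha(d,M)}\;\le\; d\,(\ln M+1). \tag{1}
$$

For fixed $d$, the two sides differ by an additive constant.

For $d=1$ our construction is essentially that of [9], from which we take the idea of retiring resources in a random order. The new part is the factor $d$. We show that no end-to-end experiment need distinguish a tunnel that occupies one shared link from a tunnel that occupies $d$. We then make this uncertainty multiply the logarithmic loss.

Section II gives the model. Section III reviews OORP and solves the case of two tunnels per source. Sections IV and V prove the two sides of (1). Section VI shows that a small amount of underlay support does not remove the loss, while full queue-length probes remove it on the hard networks.

## II. Model

We use the slotted model of [1] in the form taken by the counterexample in its Section III. Links have unit capacity, and each commodity has a given set of tunnels from its source to its destination. The network starts empty.

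### A. Overlay

There are $n$ sources, each with its own destination. Source $s$ has a nonempty set $L_s$ of tunnels, which it identifies by *port* numbers. A tunnel is a simple directed path whose interior nodes belong to the underlay. Distinct tunnels have distinct first links. We write $m$ for the total number of tunnels and $h$ for the largest number of links in a tunnel.

Arrivals at $s$ are i.i.d. over slots, with mean $\lambda_s$ and finite variance, and are independent across sources. They join the source queue $Q_s$ at the end of the slot. In each slot a source may inject at most one packet into each tunnel, and that packet crosses the first link in the same slot. A source may also inject dummy packets, for example to measure delay.

The throughput region $\Lambda$ is the set of rate vectors for which some $f\ge0$ satisfies

$$
\sum_{l\in L_s}f_l=\lambda_s\quad\text{for all } s,\qquad \sum_{l\ni e}f_l\le1\quad\text{for all links } e .
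$$

The network is *stable* if the time average of its expected total backlog is bounded. Since departures per slot are bounded, stability implies that the expected backlog at time $t$ is $o(t)$ [12, Ch. 2]. Our impossibility results use only this weaker property.

### B. Underlay

Each link has an unlimited buffer and is work-conserving: if its queue is nonempty at the start of a slot, it transmits one packet. That packet is in the next queue at the start of the next slot. The *forwarding discipline* chooses the packet.

A discipline is *universally stable* if, on every network, the backlog stays bounded under the following condition: for some $\rho<1$ and $\sigma$, at most $\rho w+\sigma$ of the packets injected in any $w$ consecutive slots need any given link. Two such disciplines are nearest-to-source (NTS) and furthest-to-go (FTG) [13]. NTS serves the packet that has crossed the fewest links, and FTG the packet with the most links left. We break their ties in FIFO order.

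A link is *private* if it lies on only one tunnel. It receives at most one packet per slot, so it holds at most one packet and causes no waiting.

A network has *type $(d,M)$* if there is a set of at most $M$ *core* links such that each tunnel contains between $1$ and $d$ core links, and all its other links are private.

### C. End-to-end policies

Under an *end-to-end policy*, the action of a source may be any function of:

- its own past arrivals and injections, and the delivery times of its own packets so far;
- a common clock and a random seed shared by all sources;
- the *public data*, namely $d$, $M$, the discipline, all arrival distributions, and the number and lengths of every source's tunnels.

Different sources may use different functions. They may also signal to each other through the delays they cause.

A policy *guarantees* $\alpha$ on a class of networks if it stabilizes each of them for every rate vector in $\alpha\Lambda$. We define $\alpha(d,M)$ as the supremum of the guarantees of end-to-end policies on the networks of type $(d,M)$ with a universally stable discipline.

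We will use the following notion of delivery rate. Fix a policy and a finite family of networks, and give every source Bernoulli arrivals of rate $\lambda$. For each tunnel $l$ of each network, take the expected number of data packets it delivers in the first $t$ slots, divided by $t$. These finitely many bounded sequences converge along a common subsequence. Their limits $x_l$ satisfy

$$
\sum_{l\ni e}x_l\le1,\qquad \sum_{l\in L_s}x_l\le\lambda . \tag{2}
$$

The second relation is an equality in every network that the policy stabilizes.

## III. Background

Let $P_l(t)$ be the total number of packets, from all tunnels, queued at the links of $l$. Destinations have no backlog, so OORP takes the following form in our setting.

> **Algorithm 1: OORP [1].** In each slot $t$, source $s$ does the following.
>
> 1. Obtain an estimate $\hat P_l(t)$ of $P_l(t)$ for each $l\in L_s$. Call $l$ *open* if $Q_s(t)>\hat P_l(t)$.
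> 2. Inject one packet into each open tunnel, as long as packets remain.

When $\hat P_l$ is computed from delays or from packets in flight, this is an end-to-end policy. It is not one under the *priority probe* approach of [1], in which underlay nodes write their queue lengths into special packets.

The next lemma describes what an end-to-end policy cannot see.

**Lemma 1.** *Let $e_1,\dots,e_q$ be a directed path. Let $l$ be a tunnel of length $h$ made of private links and a nonempty block of consecutive links of this path. Suppose that $e_i$, if used by $l$, is link number $g+i$ of $l$. Call some of the other tunnels high, and assume that:*

1. *each high tunnel uses all of $e_1,\dots,e_q$ or none of them;*
2. *on these links, high packets are served before all others, and the packets of $l$ are served in FIFO order before all remaining packets.*

*Let $\mathcal B$ be the set of slots in which $e_1$ carries a high packet. Then the delivery times of $l$ are determined by $g$, $h$, $\mathcal B$ and its injection times. They do not depend on which block $l$ uses.*

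*Proof.* High packets leave $e_1$ at most one per slot, and no other high packets join them on the path. They therefore never wait at $e_2,\dots,e_q$. So $e_i$ carries a high packet exactly in the slots $\mathcal B+i-1$.

Let $t_1<t_2<\cdots$ be the injection slots of $l$. Put $u_0=-1$ and

$$
u_r=\min\{u\notin\mathcal B:\ u\ge t_r+g,\ u>u_{r-1}\},
$$

with $u_r=\infty$ if there is no such slot.

Let $e_i$ be the first link of the block. Packet $r$ reaches it at the start of slot $t_r+g+i-1$. Both the arrival slots and the blocked slots are shifted by $i-1$, so by induction packet $r$ crosses $e_i$ in slot $u_r+i-1$.

It reaches a later link $e_{i'}$ of the block in slot $u_r+i'-1$. This slot is not in $\mathcal B+i'-1$, so the packet does not wait again. It is delivered in slot $u_r+h-g-1$, whatever the block. ∎

This already gives an exact answer when each source has at most two tunnels.

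**Theorem 1.** *Consider networks with $n$ sources, at most two tunnels per source, and a universally stable discipline. The supremum of the guarantees of end-to-end policies is $2/(n+1)$. No larger guarantee is possible under NTS or under FTG. Every smaller guarantee is achieved by a policy that uses no feedback.*

*Proof.* We first give the counterexample, for $n\ge2$; for $n=1$ no guarantee above $1$ is possible. Take a path $e_1,\dots,e_{2n-1}$.

- Source $j<n$ has a *short* tunnel through $e_{2j-1}$ and a *long* tunnel through $e_{2j+1},\dots,e_{2n-1}$. An independent fair coin assigns its two port numbers.
- Source $n$ has only a short tunnel, through $e_{2n-1}$.

Add private links so that every tunnel has length $3n$, and so that $e_i$ is link number $j+i$ in any tunnel of source $j$ that uses it. Then NTS and FTG both give priority to the source with the smaller index. The short tunnels share no link, so $(1,\dots,1)\in\Lambda$.

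Fix the arrivals and the seed. Sources $1,\dots,j-1$ are unaffected by later sources, so their traffic is determined by their own coins. Apply Lemma 1 to each tunnel of source $j$, using the path $e_{2j-1},\dots,e_{2n-1}$ and taking the tunnels of earlier sources as high. Each port of source $j$ responds to injections in the same way for both outcomes of its coin. Hence its delivery rates, listed by port, depend only on the earlier coins.

Suppose the policy stabilizes all $2^{n-1}$ networks at Bernoulli rate $\lambda$. Then each long tunnel has mean rate $\lambda/2$ over the coins. The mean load on $e_{2n-1}$ is $\lambda+(n-1)\lambda/2$, and (2) gives $\lambda\le2/(n+1)$.

For the converse, let $\alpha<2/(n+1)$. Let $f$ route the arrival rates with all link loads at most $\alpha$, and let $f_s(e)$ be the flow of source $s$ on link $e$. Suppose instead that each source splits its traffic evenly, and fix a link $e$.

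- If all tunnels of $s$ use $e$, then $s$ contributes $\lambda_s=f_s(e)$.
- If exactly one of its two tunnels uses $e$, it contributes $\lambda_s/2\le(f_s(e)+\alpha)/2$.

If all $n$ sources are of the second kind, the load is at most $\alpha/2+n\alpha/2$. Otherwise it is at most $\alpha+(n-1)\alpha/2$. Both bounds equal $(n+1)\alpha/2$.

Choose $\eta>0$ so that $\rho=(1+\eta)(n+1)\alpha/2<1$, and put $\mu_s=(1+\eta)\lambda_s/|L_s|$. Source $s$ injects a packet, if available, into each tunnel whenever $\lfloor\mu_st\rfloor$ increases. At most $\rho w+2n$ packets injected in any $w$ consecutive slots need a given link, so the underlay backlog is bounded. Each source queue is offered service at rate $(1+\eta)\lambda_s$ with bounded deviation, so it is stable. ∎

## IV. Lower Bound for Tunnels with Few Shared Links

In Theorem 1 the loss is proportional to the number of shared links in a tunnel. We now fix that number at $d$ and let the network grow.

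### A. A random network

Fix integers $N>R\ge d$. The core consists of $N$ node-disjoint directed paths of $d$ links each, called *pipes*. All pipes are initially *live*.

We add sources in $J=N-R$ rounds. The rounds only describe the construction; all sources operate from time zero. Put $\nu_j=N-j$, and fix integers $k_j$ with $2\le k_j\le\lfloor\nu_j/d\rfloor+1$. Round $j$ has four steps.

1. Choose a live pipe $r_j$ uniformly at random and retire it. This leaves $\nu_j$ live pipes.
2. Choose uniformly at random $d$ disjoint sets $G_{j,1},\dots,G_{j,d}$ of live pipes, each of size $k_j-1$.
3. For $i=1,\dots,d$, add a source $(j,i)$. It has a *short* tunnel whose only core link is link $i$ of $r_j$. For each pipe in $G_{j,i}$, it has a *long* tunnel through that whole pipe.
4. Number the ports of each new source independently and uniformly at random.

Complete the tunnels with private links and new nodes so that every tunnel has length $h=J+d+1$. In a tunnel of round $j$, link $i$ of its pipe, if used, is placed at position $j+i$.

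Every outcome is an acyclic network of type $(d,dN)$, and all outcomes have the same public data. The tunnels of one source share no underlay node, so destination-based forwarding tables can realize the routes. The short tunnels are pairwise link-disjoint, so $(1,\dots,1)\in\Lambda$.

Two tunnels of the same round share no link. At link $i$ of a pipe, a packet of round $j$ has crossed $j+i-1$ of its $h$ links. Hence both NTS and FTG give strict priority to earlier rounds.

The long private segments serve only to produce this order. If the underlay instead ranks the sources by round directly, we can place link $i$ at position $1+i$. Every tunnel then has $d+2$ links, and the proofs are unchanged.

### B. The bound

A source cannot tell which of its $k_j$ ports is short. On average it therefore sends a fraction $1-1/k_j$ of its traffic onto live pipes. Each retired pipe accommodates $d$ such sources, and they cannot observe one another. So round $j$ raises the average load on the live pipes by about $d\lambda/\nu_j$. Define

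$$
\Gamma=\sum_{j=1}^{J}\frac d{\nu_j}\left(1-\frac1{k_j}\right).
$$

**Theorem 2.** *Fix an end-to-end policy, and let the discipline be NTS or FTG. Give every source Bernoulli arrivals of rate $\lambda$, where $1/\Gamma<\lambda\le1$. The probability, over the random network, that the policy is stable is at most*

$$
\exp\left(-\frac{R\,(\lambda\Gamma-1)^2}{4(1+d\lambda)^2}\right)<1 .
$$

*Proof.* See the Appendix. ∎

Take $k_j=\lfloor\nu_j/d\rfloor+1$, which is at least $(\nu_j+1)/d$. Then

$$
\Gamma\ge\sum_{\nu=R}^{N-1}\left(\frac d\nu-\frac{d^2}{\nu(\nu+1)}\right)\ge d\ln\frac NR-\frac{d^2}R\ge d\left(\ln\frac NR-1\right).
$$

If $N=\lfloor M/d\rfloor>R$, then $N\ge M/(2d)$, and so

$$
\Gamma\ge d\left(\ln\frac M{dR}-2\right). \tag{3}
$$

**Corollary 1.** *For all $d$ and $M$,*

$$
\frac1{\alpha(d,M)}\ge d\left(\ln\frac M{d^2}-2\right).
$$

*The bound holds with the discipline fixed to NTS or to FTG. Half of the bound holds when each source has at most two tunnels.*

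*Proof.* No guarantee exceeds $1$, so we may assume that the claimed bound exceeds $1$. Take $R=d$ and $N=\lfloor M/d\rfloor>d$. For every $\lambda\in(1/\Gamma,1]$, Theorem 2 gives a network that the policy fails to stabilize, although $(\lambda,\dots,\lambda)\in\lambda\Lambda$. Now apply (3). For two tunnels take $k_j=2$, which gives $\Gamma\ge(d/2)\ln(N/R)$. ∎

## V. A Matching Distributed Solution

We now give a policy that attains the leading term. It limits the packets in flight on each tunnel, as in [3]. It also gives each source a quota per frame, so that a high-priority source eventually falls silent and lets the others finish.

> **Algorithm 2: Gated Window Policy.** Time is divided into frames of $T$ slots. Source $s$ does the following.
>
> 1. At the start of a frame, clear all marks and mark $\min\{Q_s,\lfloor\lambda_sT\rfloor+1\}$ queued packets.
> 2. In each slot, inject one marked packet into every tunnel that has fewer than $2h$ packets in flight, as long as marked packets remain.

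Number the slots of a frame $0,\dots,T-1$. Call a source *active* in slot $t$ if it still holds a marked packet at the end of that slot. We first show that an active source keeps the core busy.

**Lemma 2.** *If $s$ is active in slot $t\ge h$, then every tunnel of $s$ contains a core link that transmits in slot $t$.*

*Proof.* Let the first core link of the tunnel be at position $p\le h$. Put $u=t-p+1$, which is a slot of the same frame.

If $s$ injects into the tunnel in slot $u$, that packet meets only private links before position $p$. It is available at the core link in slot $t$, so this link transmits.

Otherwise, since $s$ was active in slot $u$, the tunnel had $2h$ packets in flight at the start of that slot. At most $p-1$ of them are delivered before slot $t$, so more than $h$ remain. Each private link holds at most one. Hence some core link of the tunnel is nonempty, and it transmits. ∎

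**Theorem 3.** *Let $\alpha>0$ satisfy $\alpha d(1+\ln M)<1$. Put $c=dm(2h+1)$, and choose*

$$
T>\frac{h+c+1+\ln M}{1-\alpha d(1+\ln M)}. \tag{4}
$$

*Under any work-conserving discipline, Algorithm 2 stabilizes every network of type $(d,M)$ for every rate vector in $\alpha\Lambda$.*

*Proof.* We show that every marked packet is injected within its frame. The argument is the geometric decay familiar from greedy covering and online assignment [9].

Let $f$ route the arrival rates with all link loads at most $\alpha$. Let $\beta(t)$ be the number of core links that transmit in slot $t$. Every tunnel contains a core link, and by Lemma 2 every tunnel of an active source contains a transmitting one. Summing the loads of $f$ over these links gives

$$
\sum_s\lambda_s\le\alpha M,\qquad \sum_{s\text{ active in }t}\lambda_s\le\alpha\beta(t)\quad(t\ge h). \tag{5}
$$

At the start of slot $t$, let $U(t)$ be the number of core-link crossings still needed by the packets in flight, plus $d$ times the number of marked packets at the sources. Injections do not increase $U$, so

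$$
U(t+1)\le U(t)-\beta(t). \tag{6}
$$

At most $2hm$ packets are in flight, and source $s$ marks at most $\lambda_sT+1$ packets. Put $a=\alpha dT$ and $V(t)=U(t)-c$. Then (5) gives

$$
V(0)\le aM,\qquad V(t+1)\le a\beta(t)\quad(t\ge h).
$$

Together with (6), this yields $V(h)\le aM$ and

$$
V(t+1)\le\frac a{a+1}\,V(t)\qquad(t\ge h).
$$

Let $\tau=\lceil(a+1)\ln M\rceil$. By (4), $T>h+\tau+a+c$. Since $a/(a+1)\le e^{-1/(a+1)}$, we have $V(h+\tau)\le a$, that is, $U(h+\tau)\le a+c$.

Suppose some source is still active in slot $T-1$. Then $\beta(t)\ge1$ in every slot from $h+\tau$ to $T-1$. There are more than $a+c$ such slots, so (6) makes $U$ negative, which is impossible.

Consequently the source queue at frame boundaries satisfies

$$
Q_s'=\big[Q_s-\lfloor\lambda_sT\rfloor-1\big]^++A_s .
$$

Here the frame arrivals $A_s$ are i.i.d., with finite variance and mean $\lambda_sT<\lfloor\lambda_sT\rfloor+1$. This queue is stable by the usual quadratic drift argument [12]. The underlay never holds more than $2hm$ packets. ∎

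Corollary 1 and Theorem 3 prove (1). They have the following consequence.

**Corollary 2.** *If $M\to\infty$ and $d=M^{o(1)}$, then*

$$
\alpha(d,M)=\frac{1+o(1)}{d\ln M}.
$$

*If $d\le M^{1/2-\delta}$ for a fixed $\delta>0$, then $\alpha(d,M)=\Theta(1/(d\ln M))$.*

## VI. Support from the Underlay

### A. Limited support

We consider two ways to relax the model slightly.

In the first, an operator who knows the whole network broadcasts a string of $b$ bits to all sources before time zero. The string depends on the network but not on the seed or the arrivals.

In the second, the operator upgrades $K$ links of its choice. An upgraded link forwards as before, but may write arbitrary information into the packets that cross it. A source reads this information when its packet is delivered. It is not otherwise told which links were upgraded.

**Corollary 3.** *The following hold on networks of type $(d,M)$ under NTS or FTG.*

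1. *Let $0<\varepsilon\le1$ and $R=d+\lceil12b/\varepsilon^2\rceil$, and suppose $\ln(M/(dR))\ge4$. Any guarantee $\alpha$ achieved with a $b$-bit broadcast satisfies*
$$
\frac1\alpha\ge\frac d{1+\varepsilon}\left(\ln\frac M{dR}-2\right).
$$
2. *Any guarantee $\alpha$ achieved with $K$ upgraded links satisfies*
$$
\frac1\alpha\ge d\left(\ln\frac M{(K+1)d^2}-2\right).
$$

*Proof.* For the first part take $N=\lfloor M/d\rfloor$ and $\lambda=(1+\varepsilon)/\Gamma$. By (3), $\Gamma\ge2d$, so $d\lambda\le1$. Each fixed string defines an end-to-end policy. By Theorem 2, that policy is stable with probability at most $e^{-R\varepsilon^2/16}<2^{-b}$. Hence some network is unstable for all $2^b$ strings.

For the second part we may assume that the bound exceeds $1$. Use $K+1$ disjoint copies of the construction, each with $R=d$ and $N=\lfloor M/((K+1)d)\rfloor$. On a copy with no upgraded link, the sources run an end-to-end policy that is unaffected by the other copies. For $\lambda\in(1/\Gamma,1]$, use Theorem 2 to choose each copy so that this policy is unstable on it. At least one copy has no upgraded link. Apply (3) with $M/(K+1)$ in place of $M$. ∎

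Suppose $d=M^{o(1)}$ and $b,K\le M^\theta$ for a fixed $\theta<1$. Taking $\varepsilon=1/\ln M$, we see that either kind of support leaves a loss of at least $(1-\theta-o(1))\,d\ln M$.

### B. Priority probes

We finally show that the networks of Section IV are easy for OORP when every link reports its queue. Suppose priority probes are sent every $\mathcal T$ slots. Each reported queue length is then at most $\mathcal T+h$ slots old, and a queue changes by at most $m$ per slot. So the error $|\hat P_l-P_l|$ is bounded by a constant.

**Theorem 4.** *Take any network of Section IV, with Bernoulli arrivals of any rates at most $1$. Suppose $|\hat P_l(t)-P_l(t)|\le E$ for all $l$ and $t$, where $E$ is a constant. Then all queues are deterministically bounded under Algorithm 1.*

*Proof.* We find constants $C_j$ that bound the source queues of rounds $1,\dots,j$ at all times, starting from $C_0=0$. Consider source $s=(j,i)$, and let $e$ be link $i$ of the pipe $r_j$. Call a packet *long* if it is in a long tunnel through $r_j$. All such tunnels belong to earlier rounds.

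If a long packet is injected in slot $t$, its tunnel is open. So the links of $r_j$ together hold fewer than $C_{j-1}+E$ packets. The private links hold at most $mh$ packets, and at most $m$ packets are injected in the slot. After that slot, the tunnels that use $r_j$ therefore contain at most

$$
C'=C_{j-1}+E+m(h+1)
$$

packets. In particular, at most $C'$ long packets are ever in flight.

Let $Z(t)$ count the packets queued at $e$, together with the long packets in flight that have not yet reached $e$. There are three cases for slot $t$.

- If a long packet is injected, then $Z(t+1)\le C'$.
- If none is injected and $e$ is empty, then $Z(t+1)\le C'+1$, because at most one packet of $s$ reaches $e$ per slot.
- If none is injected and $e$ is nonempty, then $e$ sends a packet and $Z(t+1)\le Z(t)$.

Thus $Z\le C'+1$ at all times. The short tunnel of $s$ is therefore open whenever $Q_s>C'+1+h+E$. In such a slot, $s$ injects at least one packet and receives at most one. So we can take $C_j=C'+h+E+2$.

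Finally, a tunnel receives a packet only when $P_l<C_J+E$. This bounds the packets in flight on every tunnel. ∎

OORP with probes thus carries rate $1$ from every source on every network of the family. Every end-to-end policy fails on some network of the same family at each common rate in $(1/\Gamma,1]$.

## VII. Conclusion

Under the universal stability assumption of [1], no end-to-end estimate can replace queue-length reports when the sources do not communicate. In unit-capacity networks without relays, the worst-case loss is $(1+o(1))\,d\ln M$ for $d=M^{o(1)}$, and a gated window policy attains it.

The lower bound relies on forwarding that hides low-priority traffic from high-priority sources. It says nothing about FIFO underlays, or about sources that can exchange messages indefinitely. For $\sqrt M\le d\le M$, the networks of Theorem 1 give a loss of order $d$, and a logarithmic gap to Theorem 3 remains.

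## Appendix: Proof of Theorem 2

Let $H_j$ be the outcome of rounds $1,\dots,j$, including the port numbers. For a source $s$, let $\Pi_s$ be the list of the pipes used by its tunnels, in port order. Define the rates $x_l$ as in Section II-C, using the finite family of all outcomes of the construction. Probabilities and expectations below refer to the random network.

### A. What a source can observe

Write $w_s=\sum_{l\in L_s}x_l$, and let $z_s$ be the rate of the short tunnel of $s$.

**Lemma 3.** *Let $s$ belong to round $j$. Its rates, listed by port, are a function of $(H_{j-1},\Pi_s)$. Moreover,*

$$
\mathbb E\big[\,w_s/k_j-z_s\mid H_{j-1}\big]=0 .
$$

*Proof.* Fix the arrivals and the seed. Packets of rounds before $j$ are never delayed by packets of round $j$ or later. Their sources observe only their own packets, and the public data are the same in every network. By induction on time, the movement of these packets is determined by $H_{j-1}$.

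Every pipe $p$ in $\Pi_s$ was live when round $j$ began, so all earlier tunnels that use it are long. The tunnel of $s$ on $p$ shares no link with another tunnel of round $j$, and it has priority over later rounds. Lemma 1 therefore applies to $p$, with $g=j$ and the earlier tunnels as high. Its set $\mathcal B$ is determined by $H_{j-1}$ and $p$.

It follows that the response of each port to injections is determined by $(H_{j-1},\Pi_s)$, whichever port is short. By induction on time, the same holds for all actions and observations of $s$. Averaging over the arrivals and the seed, and passing to the limit, proves the first claim.

Given $H_{j-1}$, the pair consisting of $\Pi_s$ and the short port is uniform over all pairs of a list of $k_j$ distinct live pipes and a position in that list. So, given $(H_{j-1},\Pi_s)$, the short port is uniform while the rates by port are fixed. The conditional mean of $z_s$ is therefore $w_s/k_j$. ∎

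### B. Load on the live pipes

Let $y_j(p)$ be the sum of $x_l$ over the long tunnels of rounds $1,\dots,j$ through pipe $p$. By Lemma 3 it is determined by $H_j$, and by (2) it lies in $[0,1]$. Let $Y_j$ be its average over the $\nu_j$ pipes that are live after round $j$, with $Y_0=0$.

Round $j$ removes $r_j$ and places all its long tunnels on pipes that remain live. With sums taken over the $d$ sources of that round,

$$
\nu_jY_j=(\nu_j+1)Y_{j-1}-y_{j-1}(r_j)+\sum_s(w_s-z_s).
$$

We rewrite this as

$$
Y_j-Y_{j-1}=D_j+\frac1{\nu_j}\left(1-\frac1{k_j}\right)\sum_sw_s, \tag{7}
$$

where

$$
D_j=\frac1{\nu_j}\left[Y_{j-1}-y_{j-1}(r_j)+\sum_s\left(\frac{w_s}{k_j}-z_s\right)\right].
$$

The variable $D_j$ is determined by $H_j$. Since $r_j$ is uniform among the live pipes, $\mathbb E[y_{j-1}(r_j)\mid H_{j-1}]=Y_{j-1}$. With Lemma 3, this gives $\mathbb E[D_j\mid H_{j-1}]=0$.

By (2), we also have $|D_j|\le(1+d\lambda)/\nu_j$. These facts hold whether or not the network is stabilized. In addition,

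$$
\sum_{j=1}^J\frac1{\nu_j^2}\le\sum_{\nu\ge R}\frac1{\nu^2}\le\frac2R .
$$

If the network is stabilized, then $w_s=\lambda$ for every source. Summing (7) then gives

$$
1\ge Y_J=\sum_{j=1}^JD_j+\lambda\Gamma .
$$

So stability implies $\sum_jD_j\le-(\lambda\Gamma-1)$.

The Azuma–Hoeffding inequality states that martingale differences with $|D_j|\le c_j$ satisfy

$$
\Pr\Big(\sum_jD_j\le-v\Big)\le\exp\Big(-\frac{v^2}{2\sum_jc_j^2}\Big)\qquad\text{for } v>0 .
$$

Taking $c_j=(1+d\lambda)/\nu_j$ and $v=\lambda\Gamma-1$ proves the theorem. ∎
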